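# A DIRECT PROOF THAT THE EVPI PROCESS IS A SUPERMARTINGALE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Dempster showed that the expected value of perfect information (EVPI) process along an optimal decision process of a dynamic stochastic programme is a nonanticipative nonnegative supermartingale. We give a shorter proof, by writing the process as the conditional expectation of a pathwise nonincreasing regret. The assumptions are the original ones: a finite horizon, almost sure constraints, an objective which is integrable for nonanticipative decisions, and an optimal decision process. The proof needs no induction, no dynamic programming equations and no perfect foresight maximizer. The process may take the value $+\infty$, and it is integrable exactly when its initial value is finite.

## 1. INTRODUCTION

This paper concerns the theorem underlying the sequential importance sampling algorithms of Dempster [3] (see also Dempster and Thompson [4]). The *expected value of perfect information* (EVPI) at a node of a scenario tree is the expected gain from learning the whole future at that node. Theorem 1 of [3] states that along an optimal decision process these values form a nonnegative supermartingale. In particular, once they vanish they remain zero, which is what motivates pruning the tree.

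The nonnegativity of the two stage EVPI goes back to Madansky [7]. The proof in [3], the only one we know for the process, starts from this case and argues by induction on the horizon. It takes the dynamic programming representation of the problem as given, selects an optimal perfect foresight process, reformulates the problem with a terminal objective, and repeats the argument conditionally on later data. We replace these steps by the identity

$$\text{EVPI at time } t=\mathbb E\{\text{hindsight regret of the decisions from } t \text{ on}\mid\mathcal F_t\}.$$

The regret is a supremum over a set which shrinks as $t$ grows, and the theorem follows.

Both ingredients have precedents. That freezing a decision cannot raise the perfect foresight value is the key inequality in the induction step of [3]. It also underlies the anticipatory gaps of Mercier and Van Hentenryck [8] and the compensated coupling of Vera and Banerjee [12, Lemma 1], whose compensations are the decrements of our regret. The switching argument which gives the identity is the standard one behind the martingale optimality principle (see El Karoui [5] and Jacka and Vidmar [6]), and we give it in full. Our contribution is only to combine the two into a direct proof.

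Section 2 contains that proof, followed by two complements which it does not use. One treats the recursive formulae printed in [3], and the other the marginal EVPI process. Section 3 specializes to scenario trees and §4 concludes. We first state the problem.

Let $\omega=(\omega_1,\dots,\omega_T)$ be a *data process* on $(\Omega,\mathcal F,\mu)$. Its histories $\omega^t:=(\omega_1,\dots,\omega_t)$ generate the completed $\sigma$-fields $\mathcal F_1\subset\dots\subset\mathcal F_T=\mathcal F$, with $\mathcal F_1$ trivial. Write $\mathbb E_t:=\mathbb E\{\cdot\mid\mathcal F_t\}$. All relations between random variables hold almost surely.

A *decision process* is an element $z=(z_1,\dots,z_T)$ of $L_p(\Omega,\mathcal F,\mu;\mathbb R^{nT})$, where $1\le p\le\infty$ is fixed. Let $\mathcal N$ be the subspace of *nonanticipative* processes, those with each $z_t$ measurable with respect to $\mathcal F_t$. Let $\mathcal Z$ be the set of all decision processes, anticipative or not, which satisfy

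$$z_t\in P_t(\omega^t),\qquad g_t(\omega^t,z^t)\in Q_t,\qquad t=1,\dots,T. \tag{1}$$

The objective $f(z):=f(\omega,z(\omega))$ is real valued and measurable, and it is integrable for $z\in\mathcal N$. The problem is

$$\text{(SP)}\qquad \pi_0:=\sup\{\mathbb E f(z): z\in\mathcal Z\cap\mathcal N\}.$$

As in [3], we assume that (SP) is *solvable* and fix an optimal $x\in\mathcal Z\cap\mathcal N$. No convexity, continuity or uniqueness is assumed.

## 2. EVPI PROCESSES: THEORY

Write $f(z)=\sum_{t=1}^T f_t(\omega^t,z^t)$. This is no restriction, since we may take $f_T=f$ and the other terms zero. Put

$$\mathcal Z_t:=\{z\in\mathcal Z: z^{t-1}=x^{t-1}\},\qquad c_t:=\sum_{u<t}f_u(\omega^u,x^u).$$

Thus $\mathcal Z_t$ consists of the feasible continuations of $x$ from time $t$. Each of them has earned $c_t$ before time $t$ and has $f(z)-c_t$ still to earn.

Suprema of families of random variables are *essential suprema*, i.e. least measurable almost sure upper bounds. These exist for every nonempty family if the value $+\infty$ is allowed [9, Proposition VI-1-1].

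### EVPI process

The optimal values of the problem remaining at time $t$, without and with perfect foresight to the horizon, are

$$\pi_t:=\sup_{z\in\mathcal Z_t\cap\mathcal N}\mathbb E_t f(z)-c_t,\qquad\quad \phi_t:=\mathbb E_t\Big[\sup_{z\in\mathcal Z_t}f(z)\Big]-c_t. \tag{2}$$

The second supremum is at least the integrable variable $f(x)$, so its conditional expectation exists in $(-\infty,+\infty]$. The *EVPI process* of $x$ is $\eta_t:=\phi_t-\pi_t$. We define the *regret* by

$$r_t:=\sup_{z\in\mathcal Z_t}f(z)-f(x).$$

**Theorem 1** (cf. Dempster [3, Theorem 1]). *For every optimal decision process $x$ of* (SP) *we have $\eta_t=\mathbb E_t r_t$. Hence $\eta$ is nonanticipative and*

$$\eta_t\ \ge\ \mathbb E_t\eta_s\ \ge\ 0,\qquad 1\le t\le s\le T. \tag{3}$$

**Proof.** Given $z\in\mathcal Z_t\cap\mathcal N$, put $\Delta:=\mathbb E_t[f(z)-f(x)]$. Let $y$ equal $z$ on $\{\Delta>0\}$ and $x$ elsewhere. Then $y\in\mathcal Z$, because (1) is imposed path by path. Also $y\in\mathcal N$, because $y^{t-1}=x^{t-1}$ and $\{\Delta>0\}\in\mathcal F_t$. By the optimality of $x$,

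$$0\ \ge\ \mathbb E[f(y)-f(x)]=\mathbb E\big[\Delta\,1_{\{\Delta>0\}}\big],$$

so $\Delta\le0$. The first supremum in (2) is therefore attained at $x$, and subtraction gives $\eta_t=\mathbb E_t r_t$.

For $t\le s$ we have $x\in\mathcal Z_s\subset\mathcal Z_t$, so $r_t\ge r_s\ge0$. Hence

$$\eta_t=\mathbb E_t r_t\ \ge\ \mathbb E_t r_s=\mathbb E_t\eta_s\ \ge\ 0.\qquad\square$$

By (3), $\eta$ is integrable if, and only if, $\eta_1<\infty$. Solvability alone does not ensure this. For example, take $T=2$, no constraints and $f(z)=\omega_2z_1$, where $\omega_2=\pm1$ with equal probabilities. Every nonanticipative process is optimal, but $\eta_1=+\infty$ and no perfect foresight maximizer exists. Theorem 1 covers such cases, with (3) read in $[0,+\infty]$.

One may prefer to define $\phi_t$ by taking an ordinary supremum over feasible continuations separately on each data path. That supremum must be measurable for the definition to make sense. The relation $r_t\ge r_s\ge0$ then holds for the same reason, and the proof is unchanged.

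### Recursive formulae

The definitions (2) are those which [3] describes in words and uses for computation. That paper also displays the recursions [3, (5) and (7)], namely

$$\bar\pi_t(z^{t-1})=\sup_{z_t}\big[f_t(\omega^t,z^t)+\mathbb E_t\bar\pi_{t+1}(z^t)\big],\qquad \bar\phi_t(z^{t-1})=\mathbb E_t\sup_{z_t}\big[f_t(\omega^t,z^t)+\bar\phi_{t+1}(z^t)\big]. \tag{4}$$

Here $\bar\pi_{T+1}=\bar\phi_{T+1}=0$ and $z_t$ is subject to the stage $t$ constraints, including nonanticipativity in the first recursion.

If past decisions are held fixed inside the conditional expectations, the second recursion looks only one period ahead and need not agree with (2). For instance, let $T=3$, let $\omega_2$ be constant and $\omega_3=\pm1$ with equal probabilities, and take $f(z)=\omega_3z_1$ with $|z_1|\le1$. Then $\phi_1=1$ but $\bar\phi_1=0$.

The theorem holds on this reading too. The hypotheses below say only that the recursions make sense and that the first represents (SP), both of which are presupposed in [3].

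**Theorem 2.** *Suppose that the conditional expectations in* (4) *exist, that the stage $t$ values are $\mathcal F_t$-measurable, and that $\bar\pi_1=\pi_0$. Then* (3) *holds for the process $\bar\phi_t(x^{t-1})-\bar\pi_t(x^{t-1})$.*

**Proof.** Let $v_t$ stand for either $\bar\pi_t(x^{t-1})$ or $\bar\phi_t(x^{t-1})$. Choosing $z_t=x_t$ in (4) gives $v_t\ge f_t(\omega^t,x^t)+\mathbb E_tv_{t+1}$. Put $\mathbb E_{T+1}:=\mathbb E_T$ and

$$D_t:=c_t+v_t-\mathbb E_tf(x).$$

Since $c_{t+1}$ is $\mathcal F_t$-measurable, $D_t\ge\mathbb E_tD_{t+1}$. Also $D_{T+1}=0$, so $D$ satisfies (3).

For $\bar\pi$ we have $D_1=\pi_0-\mathbb Ef(x)=0$, which by (3) forces $D\equiv0$. Thus $\bar\pi_t(x^{t-1})=\mathbb E_tf(x)-c_t$, and the process $D$ belonging to $\bar\phi$ is the stated difference. $\square$

### Marginal EVPI process

Theorem 2 of [3], quoted there from [1, 2], asserts the analogue of (3) for a *marginal* EVPI process $\rho$. Let $\pi(w)$ be the value of (SP) with $\mathcal N$ replaced by $\mathcal N+w$, for $w\in L_p$. In [3], $\rho$ is identified as the adapted projection $\rho_t:=\mathbb E_td_t$ of the derivative $d\in L_q$ of $\pi$ at $0$, where $1/p+1/q=1$.

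With this definition the assertion reduces to the familiar orthogonality property of the shadow price of information (Rockafellar and Wets [11]; see also Pennanen and Perkkiö [10, Theorem 1]).

**Theorem 3.** *If $d\in L_q$ is the Fréchet derivative, or a supergradient, of $\pi$ at $0$, then $\mathbb E_td_t=0$ for all $t$. In particular, $\rho$ so defined satisfies* (3)*, with equality.*

**Proof.** For $w\in\mathcal N$ and real $\lambda$ we have $\mathcal N+\lambda w=\mathcal N$, so $\pi(\lambda w)=\pi(0)$. In either case it follows that $\sum_u\mathbb E[d_u\cdot w_u]=0$. Take $w_t=a1_A$ with $a\in\mathbb R^n$ and $A\in\mathcal F_t$, and $w_u=0$ for $u\ne t$. This gives $\mathbb E[1_Ad_t]=0$ for every $A\in\mathcal F_t$. $\square$

We make no claim about multiplier processes defined in other ways, such as those extracted numerically in [3, §3].

## 3. EVPI PROCESSES: SCENARIO TREES

Suppose that $\Omega$ consists of finitely many scenarios, each of positive probability. Then $r_t(\omega)$ is the amount by which the deterministic problem along $\omega$, started from $x^{t-1}(\omega)$, improves on $x(\omega)$. Writing $\omega\succ\omega^t$ for the scenarios through the node $\omega^t$, Theorem 1 reads

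$$\eta_t(\omega^t)=\sum_{\omega\succ\omega^t}\mu(\omega\mid\omega^t)\,r_t(\omega).$$

This yields the pruning result [3, Theorem 3] for $\eta$, together with a description of the nodes to which it applies.

**Theorem 4.** *On such a tree, $\eta_t(\omega^t)=0$ if, and only if, the decisions of $x$ from time $t$ on are optimal in hindsight along every scenario through $\omega^t$. In that case $\eta$ vanishes at every descendant of $\omega^t$.*

**Proof.** The sum vanishes exactly when $r_t(\omega)=0$ for all $\omega\succ\omega^t$. On these scenarios we then have $0\le r_s\le r_t=0$ for every $s\ge t$. $\square$

## 4. CONCLUSION

The supermartingale property of the EVPI process rests on two facts. An optimal decision process cannot be improved by switching on an event already observed, and hindsight has fewer decisions to revise as time passes. Neither depends on the form of the objective or on the existence of perfect foresight optima. The statistical results on sample problems in [3, §§5–7] are separate from this theorem and have not been treated here.
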